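# A SHORT PROOF OF WEAK CONVERGENCE FOR THE RELAXED AND INERTIAL HYBRID PROJECTION-PROXIMAL POINT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short, self-contained proof of Alvarez's weak convergence theorem for the relaxed and inertial hybrid projection-proximal point algorithm, for a maximal monotone operator with at least one zero in a Hilbert space. A change of variables removes the inertial term, and one telescoping inequality replaces the usual second-order difference inequality and the lemma needed to exploit it. The parameter assumptions are the original ones: inertial factors in a compact subset of $[0,1)$, relaxation factors in a compact subset of $(0,2)$, proximal parameters bounded away from zero, and a relative error tolerance below one. The extrapolation terms are only required to be square summable, which follows from the original summability hypothesis.

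**Key words.** Hilbert space, maximal monotone operator, proximal point, inertia, relaxation, relative error, quasi-Fejér sequence, weak convergence

**AMS subject classifications.** 90C25, 65K05, 47J25

## 1. Introduction.

Let $(H,\langle\cdot,\cdot\rangle)$ be a real Hilbert space and let $A:H\rightrightarrows H$ be a *maximal monotone operator*. This means that $(x,v)$ belongs to the graph $\operatorname{Gr}A$ if and only if $\langle v-b,x-a\rangle\ge0$ for all $(a,b)\in\operatorname{Gr}A$. The problem under study is

$$\text{Find } x\in H \text{ such that } 0\in A(x), \tag{1.1}$$

and its solution set is denoted by $S$.

The *Proximal Point Algorithm* [12, 16] approaches (1.1) by iterating the resolvents $J^A_{\lambda_k}=(I+\lambda_kA)^{-1}$. Its inertial version [1, 3] evaluates the resolvent at the extrapolated point

$$y^k:=x^k+\alpha_k(x^k-x^{k-1}).$$

Its relaxed version [10] multiplies the step by a factor $\rho_k$. Its hybrid version [18] tolerates a fixed relative error, at the price of a projection onto a hyperplane. Alvarez [2, Thm. 2.2] combined the three devices and proved weak convergence to a point of $S$, provided that $S\neq\emptyset$ and

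$$\alpha_k\ge0\quad\text{and}\quad\alpha:=\sup_k\alpha_k<1, \tag{1.2}$$

$$R_1:=\inf_k\rho_k>0\quad\text{and}\quad R_2:=\sup_k\rho_k<2, \tag{1.3}$$

$$\lambda:=\inf_k\lambda_k>0, \tag{1.4}$$

$$\sum\alpha_k\|x^k-x^{k-1}\|^2<\infty. \tag{1.5}$$

The proof in [2] follows the method of [1, 3]. Given $\bar x\in S$, set $\varphi_k=\|x^k-\bar x\|^2$. A projection inequality and an identity for $\|y^k-\bar x\|^2$ lead to

$$\varphi_{k+1}-\varphi_k+c\|x^{k+1}-y^k\|^2\le\alpha_k(\varphi_k-\varphi_{k-1})+(\alpha_k+\alpha_k^2)\|x^k-x^{k-1}\|^2 \tag{1.6}$$

for some $c>0$. A separate lemma shows that the positive parts of $\varphi_k-\varphi_{k-1}$ are summable and deduces that $\varphi_k$ converges. Then (1.6) is used again to show that the steps vanish. The later analyses known to us keep this architecture. The closest is [4, section 2], which treats nearly the same algorithm in finite dimensions; see also [5, 6, 8], and [13] for a particularly concise treatment of the lemma.

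The aim of this note is to dispense with (1.6), with the two computations behind it, and with the lemma. We follow the point $p^k$ at which the iterates would come to rest if only extrapolations were performed from step $k$ onward. This point moves by a first-order recursion. A three-line estimate shows that $(p^k)$ is quasi-Fejér monotone with respect to $S$ (in the sense of [7]), and the same estimate shows that the steps vanish. In place of (1.5), the argument uses only

$$\sum\|y^k-x^k\|^2=\sum\alpha_k^2\|x^k-x^{k-1}\|^2<\infty, \tag{1.7}$$

which follows from (1.2) and (1.5) because $\alpha_k^2\le\alpha_k$.

The change of variables itself is not new. Such auxiliary sequences go back to Nesterov [14], and are used for the heavy ball method in [11, 17]. There the cross terms are controlled by the values of a convex function, which are unavailable for (1.1). The coefficients $t_k$ below are, up to a shift of index, those of Attouch and Cabot [6], who use them as weights in scalar inequalities like (1.6); related weights occur in [8]. Step 1 of our proof condenses computations from [19] and [4, Prop. 2.2], and Step 3 is the classical argument of [12, 15, 16]. The contribution is Step 2, where the change of variables is combined with an estimate at the midpoint of each step. We have not found this argument in the literature.

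Section 2 recalls the algorithm and contains the whole proof. Section 3, which is not needed for the main theorem, applies the same estimate to the scheme with summable residuals of [2, section 3].

## 2. Convergence under a constant relative error.

Fix $\sigma\in[0,1)$ and $x^{-1},x^0\in H$. Iteration $k\ge0$ of the algorithm of [2] uses parameters $\lambda_k>0$, $\alpha_k\in[0,1)$, and $\rho_k\in(0,2)$, and consists of two stages.

($\mathcal A_1$) With $y^k=x^k+\alpha_k(x^k-x^{k-1})$, find $z^k,v^k\in H$ such that

$$v^k\in\rho_kA(w^k),\quad\text{where } w^k:=z^k/\rho_k+(1-1/\rho_k)y^k, \tag{2.1}$$

$$\|\lambda_kv^k-(y^k-z^k)\|\le\sigma m_k,\quad\text{where } m_k:=\max\{\|y^k-z^k\|,\lambda_k\|v^k\|\}. \tag{2.2}$$

($\mathcal A_2$) If $v^k=0$, put $x^n:=y^k$ for every $n>k$ and stop. Otherwise put

$$x^{k+1}:=y^k-s_ku^k,\quad\text{where } u^k:=v^k/\|v^k\|,\quad s_k:=\langle u^k,y^k-z^k\rangle. \tag{2.3}$$

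Condition (2.2) is the error criterion of [2] multiplied by $\lambda_k$, and (2.3) is the explicit form of the relaxed projection step [2, (2.4)].

If $v^k=0$, then (2.2) forces $z^k=y^k$, so that $y^k=w^k\in S$ by (2.1). The sequence is then eventually constant at a solution. It therefore suffices to consider runs that do not stop. Since (1.2) and (1.5) imply (1.7), the next statement contains [2, Thm. 2.2].

**THEOREM 2.1.** *Let $A$ be maximal monotone with $S\ne\emptyset$, let $\sigma\in[0,1)$, and let $(x^k)$ be generated by* (2.1)–(2.3) *with $v^k\neq0$ for all $k$. Assume* (1.2), (1.3), *and* (1.7).

(i) *The sequence $\|x^k-\bar x\|$ converges for every $\bar x\in S$, and $\|x^{k+1}-w^k\|\to0$.*

(ii) *If* (1.4) *also holds, then $\|v^k\|\to0$ and $(x^k)$ converges weakly to a point of $S$.*

*Proof.* Fix $\bar x\in S$, and set $c:=2/R_2-1>0$ and $T:=1/(1-\alpha)$.

*Step 1: A single iteration.* Squaring (2.2) gives

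$$2\lambda_k\|v^k\|s_k\ge\lambda_k^2\|v^k\|^2+\|y^k-z^k\|^2-\sigma^2m_k^2\ge(1-\sigma^2)m_k^2.$$

As $0<\lambda_k\|v^k\|\le m_k$, it follows that

$$2s_k\ge(1-\sigma^2)m_k>0. \tag{2.4}$$

By monotonicity, $\langle u^k,w^k-\bar x\rangle\ge0$. Since $y^k-w^k=(y^k-z^k)/\rho_k$, this reads $\langle u^k,y^k-\bar x\rangle\ge s_k/\rho_k$. Hence, by (2.3),

$$\langle u^k,y^k+x^{k+1}-2\bar x\rangle\ge cs_k. \tag{2.5}$$

*Step 2: Removal of the inertia.* Define

$$t_k:=1+\alpha_{k+1}+\alpha_{k+1}\alpha_{k+2}+\cdots\in[1,T],\qquad p^k:=x^k+t_k(y^k-x^k).$$

Since $t_k=1+\alpha_{k+1}t_{k+1}$, we have $p^{k+1}=x^k+t_k(x^{k+1}-x^k)$, and so

$$p^k-p^{k+1}=t_k(y^k-x^{k+1}). \tag{2.6}$$

The numbers $\varepsilon_k:=\|p^k-y^k\|+\|p^{k+1}-x^{k+1}\|$ are at most $T\|y^k-x^k\|+T\|y^{k+1}-x^{k+1}\|$, so they are square summable by (1.7). Using (2.6) and (2.3), then (2.5), and finally $s_k\varepsilon_k\le\frac c2s_k^2+\frac1{2c}\varepsilon_k^2$, we obtain

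$$\begin{aligned}
\|p^k-\bar x\|^2-\|p^{k+1}-\bar x\|^2&=t_ks_k\langle u^k,p^k+p^{k+1}-2\bar x\rangle\\
&\ge t_ks_k(cs_k-\varepsilon_k)\\
&\ge\tfrac c2s_k^2-\tfrac T{2c}\varepsilon_k^2.
\end{aligned} \tag{2.7}$$

Thus the nonnegative quantity $\|p^k-\bar x\|^2+\frac T{2c}\sum_{j\ge k}\varepsilon_j^2$ decreases by at least $\frac c2s_k^2$ at step $k$. Consequently, $\|p^k-\bar x\|$ converges and $\sum s_k^2<\infty$. As $p^k-x^k\to0$, the sequence $\|x^k-\bar x\|$ converges too. Moreover, $m_k\to0$ by (2.4), whence $\|x^{k+1}-w^k\|\le s_k+m_k/R_1\to0$. This proves (i).

*Step 3: The weak limit.* Under (1.4), $\|v^k\|\le m_k/\lambda\to0$. By (i), the sequences $(x^k)$ and $(w^k)$ are bounded and have the same weak subsequential limits. Let $\hat x$ be one of them. For every $(a,b)\in\operatorname{Gr}A$, passing to the limit along a subsequence in $\langle v^k/\rho_k-b,w^k-a\rangle\ge0$ gives $\langle-b,\hat x-a\rangle\ge0$. Hence $\hat x\in S$ by maximality.

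If $\tilde x$ is another such limit, then $\tilde x\in S$ as well, and (i) shows that

$$2\langle x^k,\hat x-\tilde x\rangle=\|x^k-\tilde x\|^2-\|x^k-\hat x\|^2+\|\hat x\|^2-\|\tilde x\|^2$$

converges. Therefore $\langle\hat x,\hat x-\tilde x\rangle=\langle\tilde x,\hat x-\tilde x\rangle$, that is, $\hat x=\tilde x$. A bounded sequence in $H$ with only one weak subsequential limit converges weakly, and (ii) follows. ∎

*Remark* 1. By (2.6), the homothety with center $x^k$ and ratio $t_k$ maps the segment $[y^k,x^{k+1}]$ onto $[p^k,p^{k+1}]$. The disconnected steps of the algorithm thus become the edges of one polygonal path. Whether an edge brings the path closer to $\bar x$ is decided at its midpoint. That midpoint lies within $\varepsilon_k/2$ of the midpoint of $[y^k,x^{k+1}]$, where (2.5) gives the right sign however large $t_k$ is. The numbers $t_k$ depend on future parameters, but they enter only the analysis.

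*Remark* 2. Condition (1.7) can be enforced during a run, for example by choosing $\alpha_k\in[0,\alpha]$ with $\alpha_k\|x^k-x^{k-1}\|\le1/(k+1)$. The proof shows that $\|x^{k+1}-x^k\|\le\|y^k-x^k\|+s_k$ is square summable, so (1.5) then holds a posteriori. Replacing (1.5) by (1.7) therefore reduces what has to be checked, but does not enlarge the class of sequences covered.

*Remark* 3. The proof of Theorem 2.1 uses (1.2) only through $\alpha_k\ge0$ and $T:=\sup_kt_k<\infty$. It therefore also applies, under (1.7), to bounded nonnegative factors $\alpha_k$, possibly larger than $1$, that vanish at least once in every $N$ consecutive iterations for some fixed $N$.

## 3. Convergence under summable residuals.

The second inexact scheme of [2] has no projection step. With $y^k$ as before and a residual $\eta^k\in H$, it reads

$$x^{k+1}=y^k-\lambda_kv^k+\lambda_k\eta^k,\qquad v^k\in\rho_kA(w^k),\qquad w^k:=x^{k+1}/\rho_k+(1-1/\rho_k)y^k. \tag{3.1}$$

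The estimate (2.7) yields [2, Thm. 3.1] without the hypothesis $\sum\lambda_k\|\eta^k\|\|y^k\|<\infty$ made there. For other results on perturbed inertial iterations, see [8, 9].

**THEOREM 3.1.** *Let $A$ be maximal monotone with $S\neq\emptyset$, and let $(x^k)$ satisfy* (3.1). *Assume* (1.2)–(1.4), (1.7), *and $\sum\lambda_k\|\eta^k\|<\infty$. Then $\|v^k\|\to0$ and $(x^k)$ converges weakly to a point of $S$.*

*Proof.* Fix $\bar x\in S$ and define $c,T,t_k,p^k,\varepsilon_k$ as in section 2. Identity (2.6) and the square summability of $(\varepsilon_k)$ remain valid. Put

$$d^k:=y^k-x^{k+1}=\rho_k(y^k-w^k),\qquad\delta_k:=\lambda_k\|\eta^k\|\|w^k-\bar x\|.$$

Since $\lambda_kv^k=d^k+\lambda_k\eta^k$, monotonicity gives $\langle d^k,w^k-\bar x\rangle\ge-\delta_k$. Hence $\langle d^k,y^k+x^{k+1}-2\bar x\rangle\ge c\|d^k\|^2-2\delta_k$, and the computation (2.7) becomes

$$\|p^k-\bar x\|^2-\|p^{k+1}-\bar x\|^2\ge\tfrac c2\|d^k\|^2-\tfrac T{2c}\varepsilon_k^2-2T\delta_k. \tag{3.2}$$

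Let $M_n:=\max_{k\le n}\|p^k-\bar x\|$. For $k<n$, (2.6) gives $\|d^k\|\le2M_n$, and so

$$\|w^k-\bar x\|\le\|d^k\|/R_1+\varepsilon_k+M_n\le(1+2/R_1)M_n+\sup_j\varepsilon_j.$$

Summing (3.2) up to an index at which $M_n$ is attained, we get $M_n^2\le C(1+M_n)$ with $C$ independent of $n$. Thus $(M_n)$ and $(w^k)$ are bounded, and $\sum\delta_k<\infty$.

As in Step 2, (3.2) now shows that $\|x^k-\bar x\|$ converges and that $d^k\to0$. It follows that $x^{k+1}-w^k=(1/\rho_k-1)d^k\to0$ and, by (1.4), that $v^k=d^k/\lambda_k+\eta^k\to0$. The argument of Step 3 completes the proof. ∎
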